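# A Universal and Optimal Policy Design for Light-Tailed Regret in Sequential Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies with both optimal expected regret and a light regret tail are known for a few models, each through an exploration bonus built for that model. We show that no such structure is needed. Consider any sequential decision problem whose rewards are observed, have bounded variance, and are compared with an unknown constant benchmark. Suppose that some algorithm, started after any history, keeps its regret over $n$ periods below a polynomial rate $\rho(n)$ with probability $0.99$. Let $B(\varepsilon)$ be the value of $\rho(n)$ when $\rho(n)/n=\varepsilon$. By restarting this algorithm, we obtain one policy with expected regret $O(W)$ whose regret is $O(x_k)$ with probability $1-e^{-k}$ for every $k$, whenever $x_k\ge W\ge\rho(T)$ and
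$$\sum_k B(x_k/T)\le W .$$
For every rate $\rho$, we construct a bandit problem on which this condition is necessary up to constants. It follows that the probability of linear regret can always be reduced to $\exp(-\Omega(\rho(T)))$ at a constant-factor cost in expected regret. For $\sqrt T$-learnable problems, the bound $O(\sqrt T\,g(\ln(1/\delta)))$ is always attainable for all $\delta$ at once if and only if $\sum_k1/g(k)<\infty$. In particular, the bound $O(\sqrt T\ln(1/\delta))$, recently proved for multi-armed bandits, fails for structured bandits. The results cover environments without resets, heavy-tailed noise and unknown horizons.

## 1. Introduction

In a sequential decision problem, a decision maker (DM) learns about an environment while collecting rewards from it. Examples include bandit experiments, dynamic pricing and reinforcement learning. Policies are usually compared by their expected regret, or by a regret bound at one confidence level chosen in advance. Optimal or nearly optimal policies in this sense are known for many models (Lattimore and Szepesvári 2020).

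Such guarantees say little about rare, large losses. Fan and Glynn (2021) showed that optimized bandit policies incur linear regret with a probability that is only polynomially small in the horizon $T$. Simchi-Levi, Zheng and Zhu (2022) asked whether optimal expected regret can coexist with a light tail. For the $K$-armed bandit they designed a bonus that gives expected regret $O(\sqrt{KT\ln T})$ and a tail of order $\exp(-\Omega(x/\sqrt{KT}))$. They extended it to linear bandits, and named heavy-tailed rewards and reinforcement learning as open directions.

Later work has sharpened this result and carried it to tabular episodic reinforcement learning. Each step has required a new analysis of a particular algorithm. This leaves open whether light tails are a feature of these models or of learning in general. We therefore ask: ***if all we know about a problem is the rate at which it can be learned, which regret distributions can a single policy guarantee?*** We answer this question up to constant factors.

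### 1.1 Our Contributions

1. **A reduction that makes any learner light-tailed.** The policy runs a given learner under a stop-loss rule, restarts it when the rule fires, and searches for the right target reward. It meets every list of quantile requirements that satisfies the inequality in the abstract (Theorem 3). It loses no logarithmic factor and needs no resets, independence or sub-Gaussian noise.

2. **A matching lower bound.** For every rate $\rho$ there is a Bernoulli bandit problem with minimax regret of order $\rho$ on which every policy obeys the same inequality (Theorem 4). Earlier lower bounds treat one confidence level at a time. Ours shows that the costs of different levels add up.

3. **A series test for regret tails.** At the rate $T^\alpha$, the quantile bound $O(T^\alpha g(\ln(1/\delta)))$ is attainable in every problem exactly when $\sum_k g(k)^{-\alpha/(1-\alpha)}<\infty$. Knowing $T$ makes no difference (Theorem 5). At the rate $\sqrt T$, a purely exponential tail costs a factor of order $\sqrt{\ln T}$ in the worst case (Corollary 2).

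4. **The source of the trade-off.** If the benchmark is known, a $\sqrt T$-learner can be given Gaussian tails (Theorem 2). If rewards are not observed, optimal expected regret can force polynomial tails (Theorem 1).

5. **Extensions.** We convert algorithms that take $\delta$ as an input into one policy valid for all $\delta$ (Theorem 6). We also obtain what are, to our knowledge, the first light-tailed policies with nearly minimax expected regret for average-reward Markov decision processes (MDPs).

### 1.2 Related Work

The closest work is Simchi-Levi et al. (2022) and its successors. Simchi-Levi et al. (2023) determined the trade-off between expectation and tail risk in multi-armed bandits. Lee and Oh (2026) proved the bound $O(\sqrt{KT}\ln(1/\delta))$ for all $\delta$ at once, as conjectured by Lattimore and Szepesvári (2020, Section 17.1). They also treated tabular episodic MDPs, improving on Khodadadian and Moharrami (2025). Oh and Lee (2026) gave tail bounds for linear contextual bandits. All of these analyze a specific bonus in a specific model.

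Bounds that hold for all $\delta$ are also known for adversarial bandits (Neu 2015). They are implicit in the estimation-to-decisions method of Foster et al. (2021), where the leading term involves an estimation complexity and need not match the minimax regret.

Cutkosky et al. (2020) and Arora et al. (2021) boost the confidence of a bandit algorithm by running $O(\ln(1/\delta))$ copies of it. This handles one prescribed $\delta$, and the regret bound deteriorates as $\delta$ shrinks. We use the same idea of repetition, but repeat often only at coarse accuracy, where repetition is cheap. The distinction between one $\delta$ and all $\delta$ also arises in mean estimation (Devroye et al. 2016).

Several other ingredients have precedents. These are restart schedules (Luby et al. 1993), noisy binary search with backtracking (Feige et al. 1994), truncation of rewards (Bubeck, Cesa-Bianchi and Lugosi 2013), and the use of a known optimal value (Bubeck, Perchet and Rigollet 2013). Our lower bound applies a change of measure of the kind used by Gerchinovitz and Lattimore (2016) at all scales at once. The resulting inequality resembles the Pareto regret frontier of Lattimore (2015), in which the sum runs over arms rather than confidence levels.

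### 1.3 Organization and Notation

Section 2 gives the model. Section 3 treats two basic cases, and Section 4 contains the main results. Section 5 gives extensions, and Section 6 concludes. All proofs are in the appendix.

We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $a_+=a\vee0$ and $\ln_+z=(\ln z)_+$. Unless stated otherwise, $C$ is a constant that depends only on the exponent $\gamma$ defined below. Its value may change between occurrences.

## 2. The Setup

In each period $t=1,2,\dots$, the DM chooses an action $a_t$, possibly at random. The DM then observes a real reward $r_t$ and possibly other signals, such as a new state. Let $\mathcal F_t$ be the history through period $t$, and write $\mathbb E_t[\cdot]=\mathbb E[\,\cdot\mid\mathcal F_{t-1},a_t]$.

An *environment* consists of a *benchmark* $v\in[0,1]$ and an arbitrary rule giving the law of the next observations from the actions and observations so far. We assume only that
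$$f_t:=\mathbb E_t[r_t]\in[0,1],\qquad \mathbb E_t[(r_t-f_t)^2]\le\kappa ,$$
for a known $\kappa\ge1$. A *problem* is a set of environments. The DM knows the problem, but not the environment or its benchmark.

The pseudo regret, its running maximum and the empirical regret are
$$R(n)=\sum_{t\le n}(v-f_t),\qquad \bar R(n)=\max_{0\le t\le n}R(t),\qquad \hat R(n)=\sum_{t\le n}(v-r_t).$$
Note that $0\le\bar R(n)\le n$.

We make three remarks on the scope of the model.

1. *Problems without memory.* In a structured bandit, $v$ is the best mean reward. For contextual bandits with i.i.d. contexts, an action is a map from contexts to arms. For episodic MDPs with a fixed initial distribution, a period is an episode, an action is a policy, and the reward is the normalized return. In all these cases $f_t\le v$.

2. *Problems with memory.* In an average-reward MDP, $v$ is the optimal gain. We do not require $f_t\le v$, so $v$ may also be the value of a game or of a restricted class of policies.

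3. *What is excluded.* The benchmark is one number. Adversarially changing contexts or action sets, with a benchmark that changes accordingly, are not covered.

### 2.1 Light-tailed Risk, Learners, Break-even Cost

**1. Light-tailed risk.** Following Simchi-Levi et al. (2022), we call a policy light-tailed if, for each $c>0$, its worst-case probability of regret above $cT$ is $\exp(-\Omega(T^\beta))$ for some $\beta>0$.

**2. Learners.** A function $\rho:(0,\infty)\to(0,\infty)$ is a *rate* with exponent $\gamma\in(0,1/2]$ if
$$z^{\gamma}\le\frac{\rho(zn)}{\rho(n)}\le z^{1-\gamma}\quad(z\ge1,\ n>0),\qquad\quad \rho(n)\ge\sqrt{\kappa n}\quad(n\ge\kappa). \tag{1}$$
The main example is $\rho(n)=D^{1-\alpha}n^\alpha$ with $\alpha\in[1/2,1)$ and $D\ge\kappa$. Logarithmic factors and lower-order powers of $n$ can also be accommodated.

A *$\rho$-learner* is a family of algorithms $(\mathcal A_n)_{n\ge1}$ with the following property. In every environment of the problem, and after every history, a fresh copy of $\mathcal A_n$ satisfies
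$$\mathbb P\big(\bar R(n)>\rho(n)\big)\le0.01,$$
where regret is counted from the start of the copy. Nothing is assumed about the remaining one percent of runs.

In the usual models, a bound on expected regret is enough to give a learner.

**Lemma 1.** *Suppose that there are functions $h_t\in[0,H]$ of the history through period $t$ such that $f_t+\mathbb E_t[h_t]\le v+h_{t-1}$ under every policy. If an algorithm has $\mathbb E[R(n)]\le\rho_0$ with $\rho_0\ge0$, then for every $y>0$,*
$$\mathbb P(\bar R(n)>y)\le(\rho_0+4\sqrt{Hn})/y .$$

When $f_t\le v$, take $H=0$. In a weakly communicating MDP, the hypothesis is the Bellman inequality and $H$ is the span of the optimal bias.

**3. Break-even cost.** By (1), $\rho(n)/n$ decreases continuously from $\infty$ to $0$. Let $N(\varepsilon)$ be the solution of $\rho(N)=\varepsilon N$, and define
$$B(\varepsilon)=\varepsilon N(\varepsilon).$$
This is the regret that the learner may incur before its average regret falls to $\varepsilon$. For $\rho(n)=D^{1-\alpha}n^\alpha$ we have $B(\varepsilon)=D\varepsilon^{-\alpha/(1-\alpha)}$.

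**Lemma 2.** *For every rate $\rho$:*

- *(a) $z^\gamma\le B(\varepsilon/z)/B(\varepsilon)\le z^{1/\gamma}$ for $z\ge1$.*
- *(b) $B(\rho(n)/n)=\rho(n)$.*
- *(c) $B(\varepsilon)\ge\kappa/\varepsilon$ for $\varepsilon\le1$.*

## 3. The Basic Cases: Hidden Rewards and Known Benchmark

To limit a loss, the DM must notice it, which requires comparing rewards with the benchmark. We first consider the two extremes, in which this comparison is impossible or immediate.

### 3.1 Hidden Rewards Cause Heavy-tailed Risk

In this subsection only, rewards are not observed. There is an unknown $\mu$ with $0<|\mu|\le1$, and each period reveals an independent $\mathcal N(\mu,1)$ signal. The DM may guess the sign of $\mu$ or abstain. A right guess earns $1$, a wrong guess earns $0$, and abstaining earns $1-|\mu|$. The benchmark is $v=1$.

**Theorem 1.** *For every $n\ge2$, this problem has an algorithm with worst-case expected regret at most $2+\sqrt{8n\ln n}$. However, any policy with worst-case expected regret at most $W\in(0,T/4]$ at horizon $T$ satisfies*
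$$\sup_\mu\mathbb P_\mu\big(R(T)\ge T/2\big)\ge\tfrac14\exp(-64W^2/T).$$

Expected regret $O(\sqrt{T\ln T})$ thus forces a polynomial tail, and no policy with expected regret $T^{1/2+o(1)}$ is light-tailed. The assumption that rewards are observed cannot be dropped.

### 3.2 A Known Benchmark Permits Gaussian Tails

When $v$ is known, the DM can abort the learner as soon as it falls behind its guarantee, and start a fresh copy.

**Theorem 2.** *Suppose that rewards lie in $[0,1]$, $\kappa=1$, $v$ is known, and there is a $\rho$-learner. Then one policy satisfies, in every environment and for every integer $1\le k\le T$,*
$$\mathbb P\big(\hat R(T)>Ck\rho(T/k)\big)\le e^{-k}.$$

For $\rho(n)=\sqrt{Dn}$, this gives regret $O(\sqrt{DT\ln(1/\delta)})$ for all $\delta\le1/e$ at once. Without knowledge of $v$, such a bound is impossible even for multi-armed bandits (Lattimore and Szepesvári 2020, Section 17.1). The trade-off between expectation and tail is therefore the cost of locating $v$. The next section determines this cost.

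## 4. The General Case: Unknown Benchmark

### 4.1 The Policy Design

We replace $v$ by a *target* $\lambda$. A target that is too low tolerates a poor run of the learner. A target that is too high causes repeated restarts. The policy searches for the target on scales $j=0,\dots,J$.

Given a parameter $\theta\ge1$, put
$$\Lambda=128\,\theta,\qquad w_j=2^{-j},\qquad\varepsilon_j=w_j/\Lambda .$$
Scale $j$ has an algorithm $\mathcal A^{(j)}$, a run length $N_j$ and a number of repetitions $m_j$. Write $b_j=\varepsilon_jN_j$ and $c_j=m_jb_j$.

> **Algorithm 1 (Stop-loss search).**
>
> **Trial**$(j,\lambda)$. Run a fresh copy of $\mathcal A^{(j)}$ on the true observations for up to $N_j$ periods. Let $y_t$ be $r_t$ clipped to $[-\kappa/\varepsilon_j,\ 1+\kappa/\varepsilon_j]$. *Abort* as soon as the sum of $\lambda-y_t$ over the trial exceeds $5b_j$.
>
> **Test**$(j,\lambda)$. Perform Trial$(j,\lambda)$ $m_j$ times. The test *fails* if more than half of the trials are aborted, and *passes* otherwise.
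>
> **Hold**$(j,\lambda)$. Repeat the following two steps.
> 1. Perform Test$(j,\lambda)$. If it fails, return.
> 2. If $j<J$, call Hold$(j+1,\lambda+w_{j+1})$, then Hold$(j+1,\lambda)$, then Hold$(j+1,\lambda-w_{j+1})$.
>
> **Policy.** Call Hold$(0,0)$ repeatedly until $T$ periods have elapsed.

**Theorem 3.** *Consider any problem with a $\rho$-learner. Let $\rho(T)\le W\le x_1\le\dots\le x_M$ satisfy*
$$\sum_{k=1}^M B(x_k/T)\le W. \tag{2}$$
*Then Algorithm 1, with the parameters in (8) below, has the following two properties in every environment.*

1. $\mathbb E[\bar R(T)]\le CW$.
2. $\mathbb P(\bar R(T)>Cx_k)\le e^{-k}$ *for every* $k=1,\dots,M$.

**Proof Idea.** One trial at accuracy $\varepsilon$ costs about $B(\varepsilon)$. The $k$th unit of confidence requires one more repetition at accuracy $x_k/T$ and at all coarser accuracies. This is the origin of (2). The proof then rests on three facts.

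1. A failed test is reliable evidence that $\lambda>v$. Coarse scales use more repetitions and are more reliable.
2. If no test at scales $0,\dots,j$ fails wrongly, errors at finer scales can lower the target only by $O(w_j)$. The stop-loss rule then limits the regret to $O(w_j)$ per period, whatever the learner does.
3. A passed test need not show that $\lambda\le v$, because the environment may pay more than $v$ for a while. But if all three calls that follow it end in failure, then $\lambda$ was well above $v$. The surplus earned in the passed test then pays for the three failed tests.

**Remarks.**

1. The policy keeps one copy of the learner and $O(\ln T)$ further numbers, so it preserves computational efficiency. It needs to know $\rho$ and $\kappa$. We have not optimized the constants.
2. Only the algorithms $\mathcal A_n$ with $n\le T$ are used. Factors of $\ln n$ in a regret bound may therefore be replaced by $\ln T$.
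3. The pseudo regret has a light tail even when the noise has only two moments. If the noise is conditionally sub-Gaussian with variance proxy $\kappa$, the empirical regret does too. Indeed, for $x_k\le T$, Lemma 2 and (2) give $k\kappa T/x_k\le W\le x_k$. Hence $\mathbb P(\hat R(T)>(C+2)x_k)\le2e^{-k}$.

### 4.2 The Optimal Trade-off

We now show that (2) cannot be weakened. Given a rate $\rho$, define a Bernoulli bandit problem $\mathcal P_\rho$ as follows. Arm $0$ has mean $1/2$. For each $j\ge2$, put $\Delta_j=2^{-j}$ and add a group of $K_j=\lceil\Delta_jB(\Delta_j)\rceil$ arms. The environments are:

- $\nu_0$, in which every arm of group $j$ has mean $1/2-\Delta_j$;
- $\nu_a$ for each arm $a\ne0$, which differs from $\nu_0$ only in that $a$ has mean $1/2+\Delta_j$, where $j$ is the group of $a$.

The benchmark is the largest mean.

**Theorem 4.** *The problem $\mathcal P_\rho$ has the following two properties.*

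1. *For every $n$, some algorithm has expected regret at most $C\rho(n)$ in every environment.*
2. *Let $0<W\le x_1\le\dots\le x_M\le T/64$. Suppose that a policy satisfies $\mathbb E[R(T)]\le W$ and $\mathbb P(R(T)>x_k)\le e^{-k}$ for all $k\le M$, in every environment. Then $\sum_{k=1}^MB(x_k/T)\le CW$.*

By Lemma 1, $\mathcal P_\rho$ has a $C\rho$-learner. Taking $M=1$ and $x_1=eW$ shows that its minimax expected regret is $\Theta(\rho(T)\wedge T)$. Up to constants, condition (2) therefore describes exactly which regret distributions can be guaranteed from the rate $\rho$ alone.

Two consequences follow. The first says that a learning rate never has to be sacrificed for a light tail.

**Corollary 1.** *For every problem with a $\rho$-learner and every $W\ge\rho(T)$, one policy has $\mathbb E[\bar R(T)]\le CW$ and*
$$\mathbb P\big(\bar R(T)>C\varepsilon T\big)\le\exp\big(-\lfloor\varepsilon W/B(\varepsilon)\rfloor\big)\quad\text{for all }\varepsilon\in\{\tfrac12,\tfrac14,\dots\}\text{ with }\varepsilon T\ge W .$$
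*In particular, with expected regret $O(\rho(T))$, the probability of regret above $cT$ is $\exp(-\Omega(\rho(T)))$ for every fixed $c>0$.*

The order of this exponent is optimal. On $\mathcal P_\rho$, Theorem 4 with all $x_k=T/64$ gives $M=O(W)$.

The second consequence concerns the conjecture of Lattimore and Szepesvári.

**Corollary 2.** *Let $\rho(n)=\sqrt{Dn}$ with $D\ge\kappa$ fixed, and consider the requirement that $\mathbb P(R(T)>sk)\le e^{-k}$ for all integers $k\ge1$ and all environments. Every problem with a $\rho$-learner can meet it with $s=O(\sqrt{DT\ln T})$. On $\mathcal P_\rho$, it forces $s=\Omega(\sqrt{DT\ln T})$ as $T\to\infty$.*

So the theorem of Lee and Oh (2026) for $K$-armed bandits does not extend to structured bandits. For $D=1$, the counterexample has one arm with mean $1/2\pm2^{-j}$ for each $j$. Arms with large gaps add almost nothing to the minimax regret. An exponential tail, however, requires each of about $\ln T$ arms to be ruled out at its own confidence level, and all of them cost the same order of regret.

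### 4.3 From Fixed-time to Any-time

For power rates, condition (2) becomes the convergence of a series, and the horizon need not be known.

**Theorem 5.** *Let $\alpha\in[1/2,1)$ and let $g:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing. The following statements are equivalent.*

- *(a) $\sum_{k\ge1}g(k)^{-\alpha/(1-\alpha)}<\infty$.*
- *(b) There is a constant $C'=C'(\alpha,g)$ with the following property. Every problem with a learner of rate $\rho(n)=D^{1-\alpha}n^\alpha$ has a policy, not depending on $T$, such that for all $T$, all $k$ and all environments,*
$$\mathbb E[\bar R(T)]\le C'\rho(T),\qquad\mathbb P\big(\bar R(T)>C'\rho(T)g(k)\big)\le e^{-k}.$$

*If (a) fails, then (b) fails even for Bernoulli bandits and for policies that know $T$.*

Write $\ell=2\vee\ln(1/\delta)$. Every problem with a $\sqrt{Dn}$-learner thus has one policy such that, for every $\delta$, with probability at least $1-\delta$,
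$$\bar R(T)=O\big(\sqrt{DT}\;\ell\,\ln^2\ell\big). \tag{3}$$
The exponent $2$ can be replaced by any number above $1$, but not by $1$.

## 5. Extensions to Fixed-confidence Algorithms and Reinforcement Learning

Many algorithms take a confidence level as an input and guarantee more than a $\rho$-learner does. Algorithm 1 can use this extra strength by running a differently tuned copy at each scale.

**Theorem 6.** *Let $T\ge3$, $D\ge\kappa$ and $q\ge0$. Suppose that for every $\delta\in(0,1)$ some algorithm, started after any history in any environment, satisfies with probability at least $1-\delta$*
$$R(n)\le\sqrt{Dn\,(q+\ln(T/\delta))}\quad\text{for all }n\le T .$$
*Then for every $W\ge\sqrt{DT(q+\ln T)}$ there is one policy such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\bar R(T)\le C\Big(W+\frac{DT\ln T}{W}\ln\frac1\delta\Big).$$
*Here $C$ is an absolute constant.*

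We close with four applications.

1. **Average-reward MDPs.** Consider weakly communicating MDPs with $S$ states, $A$ actions, rewards in $[0,1]$ and bias span at most $H\ge1$. For $n\ge H^5$, the algorithm of Boone and Zhang (2024, Theorem 1) has expected regret
$$O\big(\sqrt{HSAn\ln(SAn)}+HS^{5/2}A^{3/2}n^{9/20}\ln^2(SAn)\big),$$
whose leading term is minimax optimal up to the logarithm. For smaller $n$, regret is at most $n\le H^{11/4}n^{9/20}$. Lemma 1 and Corollary 1 give a policy with expected regret $O(\sqrt{HSAT\ln(SAT)})+\tilde O(T^{9/20})$. Its probability of linear regret is $\exp(-\tilde\Omega(\sqrt T))$, along a single trajectory without resets. The tildes hide logarithms and the dependence on $H,S,A$.

2. **Other $\sqrt T$-learnable models.** Theorem 3 and Remark 2 give (3), at a known horizon, for stochastic convex bandits (Agarwal et al. 2011) and for linear MDPs with a fixed initial distribution (Jin et al. 2020). In each case $\sqrt{DT}$ is the best available bound of that form.

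3. **Lipschitz bandits on $[0,1]^d$.** Discretization and a minimax bandit algorithm (Audibert and Bubeck 2009) give a rate of order $n^{(d+1)/(d+2)}$. Theorem 5 yields regret $O(T^{(d+1)/(d+2)}(\ell\ln^2\ell)^{1/(d+1)})$ for all $T$ and $\delta$.

4. **Linear bandits with a fixed action set in $\mathbb R^d$.** Under the usual normalization, the algorithm of Abbasi-Yadkori et al. (2011) satisfies the hypothesis of Theorem 6 with $D$ and $q$ of order $d\ln T$. We obtain regret $O(\sqrt T\ln T\,(d+\ln(1/\delta)))$. Bounds of this type were previously obtained with specially designed bonuses (Simchi-Levi et al. 2023, Oh and Lee 2026).

## 6. Conclusion

When rewards are observed and a learner can be restarted, its regret rate is compatible with a light tail. The attainable trade-offs are described by the single inequality $\sum_kB(x_k/T)\lesssim W$, which is sufficient for every problem of a given rate and necessary for the hardest one.

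Individual problems can do better than the hardest one, as multi-armed and linear bandits do. Our results do not determine the optimal tail of each individual problem. They also leave open benchmarks that change over time, and designs with constants small enough for practical use.

## Appendix

We use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale $Z$ satisfies $\mathbb P(\sup_tZ_t\ge z)\le\mathbb E[Z_0]/z$.
- *Majority bound.* Suppose that each of $m$ successive trials is aborted with conditional probability at most $p\le1$ given the past. By a union bound over subsets, more than half are aborted with probability at most $2^mp^{m/2}=(4p)^{m/2}$.
- *Change of measure.* By Cauchy–Schwarz, for $P\ll Q$ and any event $E$,
$$P(E)^2\le Q(E)\,\mathbb E_Q[(dP/dQ)^2]. \tag{4}$$

**Proof of Lemma 1.** If $H=0$, then $R$ is nondecreasing and Markov's inequality applies. If $n\le H$, then $\bar R(n)\le n\le\sqrt{Hn}$, which suffices. So assume $0<H<n$.

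Put $\varepsilon=\sqrt{H/n}$, $\eta=\varepsilon/H$ and $z_t=f_t-v\le1$. The hypothesis gives
$$\mathbb E_t[1+\eta h_t]\le1+\eta h_{t-1}-\eta z_t\le(1+\eta h_{t-1})\exp\Big(-\frac{\eta z_t}{1+\eta h_{t-1}}\Big).$$
Also $z_t-z_t/(1+\eta h_{t-1})\le\eta H=\varepsilon$. Hence $(1+\eta h_t)\exp(-\eta R(t)-\eta\varepsilon t)$ is a supermartingale with initial value at most $2$. It follows that $\mathbb P(-R(n)>\varepsilon n+x)\le2e^{-\eta x}$ for $x\ge0$. Integrating,
$$\mathbb E[(-R(n))_+]\le\varepsilon n+2/\eta=3\sqrt{Hn}.$$

Let $\tau$ be the first $t$ with $R(t)>y$, capped at $n$. The process $R(t)-h_t$ is a submartingale, so $\mathbb E[R(\tau)]\le\rho_0+H$. Moreover, $R(\tau)\ge y\mathbf 1\{\bar R(n)>y\}-(-R(n))_+$. Take expectations and use $H\le\sqrt{Hn}$. $\square$

**Proof of Lemma 2.** For (a), let $r=B(\varepsilon/z)/B(\varepsilon)$. Then $N(\varepsilon/z)/N(\varepsilon)=rz\ge1$, so (1) gives $(rz)^\gamma\le r\le(rz)^{1-\gamma}$. The left inequality gives $r\ge1$ and then $r\ge z^\gamma$. The right one gives $r^\gamma\le z$.

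Part (b) follows from the definition. For (c), $\rho(\kappa)/\kappa\ge1\ge\varepsilon$ implies $N(\varepsilon)\ge\kappa$. Hence $\varepsilon N(\varepsilon)\ge\sqrt{\kappa N(\varepsilon)}$, that is, $N(\varepsilon)\ge\kappa/\varepsilon^2$. $\square$

**Proof of Theorem 1.** Let $S_t$ be the sum of the first $t$ signals. In period $t+1$, guess the sign of $S_t$ if $|S_t|>\sqrt{2t\ln n}$, and abstain otherwise. In each period a wrong guess has probability at most $1/n$. When $t\ge8\ln n/\mu^2$, a right guess has probability at least $1-1/n$. The expected regret is thus at most
$$1+|\mu|\big(n\wedge(1+8\ln n/\mu^2)\big)\le2+\sqrt{8n\ln n}.$$

For the lower bound, let $\mu=4W/T$. Let $E$ be the event that the policy guesses "positive" in at least $T/2$ periods. Under $\mu$, every other action costs at least $\mu$, so the expected number of other actions is at most $T/4$. Hence $\mathbb P_\mu(E)\ge1/2$.

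Under $-\mu$, the likelihood ratio of the $T$ signals has second moment $e^{4\mu^2T}$. By (4), $\mathbb P_{-\mu}(E)\ge\frac14e^{-64W^2/T}$. Under $-\mu$, the regret on $E$ is at least $T/2$. $\square$

**Proof of Theorem 2.** The policy has phases $i=0,\dots,\lfloor\log_2T\rfloor$, after which it acts arbitrarily. Phase $i$ consists of $2^{i+1}$ fresh runs of $\mathcal A_{n_i}$, where $n_i=\lceil T/2^i\rceil\le2T/2^i$. A run is aborted when its empirical regret exceeds $3\rho(n_i)$. So the empirical regret of a run, finished or not, is at most $3\rho(n_i)+1\le4\rho(n_i)$.

By the maximal Azuma–Hoeffding inequality, the partial sums of $f_t-r_t$ in a run exceed $2\sqrt{n_i}$ with probability at most $e^{-8}$. Since $\rho(n_i)\ge\sqrt{n_i}$, a run is aborted with conditional probability at most $0.011$.

Given $k$, choose $i$ with $2^i\le k<2^{i+1}$. By the majority bound, at least $2^i$ runs of phase $i$ have full length, except with probability $0.044^{2^i}\le e^{-k}$. In that case the horizon ends by the end of phase $i$, and (1) gives
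$$\hat R(T)\le\sum_{l\le i}2^{l+3}\rho(2T/2^l)\le16k\,\rho(T/k)\sum_{l\le i}\Big(\frac{2^l}{2k}\Big)^{\gamma}\le Ck\rho(T/k).\qquad\square$$

Theorems 3 and 6 both follow from the next lemma.

**Lemma 3.** *Suppose that there are numbers $u_0,\dots,u_J\ge4.5$ such that:*

- *(P1) after any history, a fresh copy of $\mathcal A^{(j)}$ has $\mathbb P(\bar R(N_j)>b_j)\le e^{-u_j}$;*
- *(P2) $b_j\ge\kappa u_j/\varepsilon_j$;*
- *(P3) $c_{j+1}\le\theta c_j$ for $j<J$, and $\sum_{j=0}^Jc_j\le\varepsilon_JT$.*

*Then Algorithm 1 satisfies, for every $j=0,\dots,J$,*
$$\mathbb P\big(\bar R(T)>9w_jT\big)\le3\sum_{i\le j}\frac{T}{N_i}\,e^{-m_iu_i/4}.$$

**Proof of Lemma 3.** For the analysis, let the policy continue beyond period $T$. All targets lie in $(-1,1)$. By (P3), $\varepsilon_iN_i\le c_i\le\varepsilon_iT$, so $N_i\le T$ for every $i$. Fix $j$.

*Step 1: noise.* The scale of period $t$ is determined by $\mathcal F_{t-1}$. Suppose that it is $i$, and put $L=\kappa/\varepsilon_i\ge1$. Then
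$$|y_t-r_t|\le(|r_t-f_t|-L)_+\le(r_t-f_t)^2/(4L).$$
With $\zeta_t=y_t-\mathbb E_t[y_t]$, we obtain
$$|\mathbb E_t[y_t]-f_t|\le\varepsilon_i/4,\qquad|\zeta_t|\le3\kappa/\varepsilon_i,\qquad\mathbb E_t[\zeta_t^2]\le\kappa. \tag{5}$$

Let $\eta=\pm\varepsilon_i/(3\kappa)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, every period of scale at most $i$ has $\mathbb E_t[e^{\eta\zeta_t}]\le e^{\eta^2\kappa}$. Consider consecutive periods of scale at most $i$ that start at a stopping time, and number them from $1$. For either sign and every $u>0$, Ville's inequality gives
$$\mathbb P\Big(\exists n:\ \pm\sum_{s\le n}\zeta_s>\frac{\varepsilon_in}3+\frac{3\kappa u}{\varepsilon_i}\Big)\le e^{-u}, \tag{6}$$
conditionally on the history at the start.

*Step 2: false alarms.* A *false alarm* is a failed test whose target satisfies $\lambda\le v$. Consider a trial of scale $i$ with $\lambda\le v$. In each of its periods,
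$$\lambda-y_t\le(v-f_t)+(f_t-\mathbb E_t[y_t])-\zeta_t.$$
Apply (P1), (5), and (6) with $u=u_i$, and use (P2). With conditional probability at least $1-2e^{-u_i}$, all partial sums of the right side are at most
$$b_i+b_i/4+b_i/3+3b_i<5b_i,$$
so the trial is not aborted. By the majority bound, a test with $\lambda\le v$ fails with conditional probability at most $(8e^{-u_i})^{m_i/2}\le e^{-m_iu_i/4}$.

List the tests of scale $i$ with $\lambda\le v$ in order. Each one that passes lasts at least $N_i$ periods. So if a false alarm of scale $i$ occurs by period $T$, one occurs among the first $\lceil T/N_i\rceil\le2T/N_i$ tests on the list.

Let $G$ be the event that no false alarm of scale at most $j$ occurs by period $T$. We have shown that
$$\mathbb P(G^c)\le2\sum_{i\le j}(T/N_i)e^{-m_iu_i/4}.$$
In Steps 3 and 4 we work on $G$ and consider only periods up to $T$.

*Step 3: targets are not too low.* We claim that every call Hold$(i,\lambda)$ with $i\le j$ has $v-\lambda\le w_i$. For $i=0$ this holds because $v\le1$.

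Suppose that the claim holds for a call Hold$(i,\lambda)$ with $i<j$, and consider three calls that it makes after a passed test. The first has target $\lambda+w_{i+1}$, so it satisfies the claim. Let $\lambda'$ be the target of the second or third. The preceding call ended with a failed test of scale $i+1\le j$ and target $\lambda'+w_{i+1}$. This was not a false alarm, so $v<\lambda'+w_{i+1}$. The claim follows by induction.

Every test of scale at least $j$ takes place within some call Hold$(j,\lambda)$, and its target is at least $\lambda-\sum_{i>j}w_i\ge\lambda-w_j$. So every such test has a target of at least $v-2w_j$.

*Step 4: accounting.* Define the *charge* of period $t$ as
$$v-f_t-\zeta_t=(v-y_t)+(\mathbb E_t[y_t]-f_t).$$
In a trial of scale $i$, the sum of $\lambda-y_t$ never exceeds $5b_i+1+\kappa/\varepsilon_i\le7b_i$. Together with (5), this shows that a test of scale $i$ and target $\lambda$ that has lasted $n$ periods, finished or not, has total charge at most
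$$8c_i+n(v-\lambda). \tag{7}$$
Always $n\le m_iN_i=\Lambda c_i/w_i$. If the test has passed, then also $n\ge\Lambda c_i/(2w_i)$.

Fix $t\le T$ and consider the tests begun by period $t$. Among the tests that a call of Hold performs directly, only the last can be failed or unfinished. For each passed test, form a *group*. It consists of that test, called the leader, and the failed or unfinished tests performed directly by the at most three calls that follow it.

Every test lies in exactly one group, except for failed or unfinished tests of scale $0$. Tests of scale $0$ have target $0\le v$ and do not fail on $G$. So at most one test is ungrouped. There are three kinds of groups.

(i) *The leader has scale $i\ge j$.* Let $n$ be the total length of the group. By (7), Step 3 and (P3), its charge is at most
$$8(1+3\theta)c_i+2w_jn\le32\theta c_i+2w_jn.$$
Since the leader passed, $32\theta c_i\le64\theta w_in/\Lambda\le w_jn$. So these groups have total charge at most $3w_jT$.

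(ii) *The leader has scale $i<j$, and the group contains three failed tests.* These three tests have scale $i+1\le j$, so their targets exceed $v$. By (7), each has charge at most $8\theta c_i$. If the leader has target $\lambda$, the third failed test has target $\lambda-w_i/2$, so $v-\lambda<-w_i/2$. The charge of the group is therefore at most
$$32\theta c_i-\frac{w_i}2\cdot\frac{\Lambda c_i}{2w_i}=0 .$$

(iii) *The leader has scale $i<j$, and the group contains fewer than three failed tests.* No new test of scale $i$ begins until the three calls that follow the leader have returned. So there is at most one such group for each $i$. These groups and the ungrouped test together contain at most four tests of each scale $i\le j$. By (7) and Step 3, each has charge at most $(8+\Lambda)c_i$. Their total charge is at most
$$4(8+\Lambda)\sum_ic_i\le5\Lambda\varepsilon_JT\le5w_jT.$$

Adding the three cases, we have on $G$
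$$R(t)\le8w_jT+\sum_{s\le t}\zeta_s\qquad\text{for all }t\le T.$$

*Step 5: the remaining noise.* Apply (6) to the whole horizon, with $i=J$ and $u=m_ju_j$. By (P2) and (P3), $\kappa m_ju_j\le\varepsilon_jc_j\le\varepsilon_j\varepsilon_JT$. So, except with probability $e^{-m_ju_j}$,
$$\sum_{s\le t}\zeta_s\le\varepsilon_JT/3+3\varepsilon_jT\le w_jT\qquad\text{for all }t\le T.$$
Adding this exceptional probability to $\mathbb P(G^c)$ proves the lemma. $\square$

**Proof of Theorem 3.** Set $\theta=2^{1+1/\gamma}$. Let $\Gamma\ge1$ be a constant, depending only on $\gamma$, that is fixed below. If $\varepsilon_0T<\Gamma W$, then $\bar R(T)\le T<\Lambda\Gamma W$ and any policy has both properties.

Otherwise, let $J$ be the largest integer with $\varepsilon_JT\ge\Gamma W$. Put $X=\varepsilon_JT\in[\Gamma W,2\Gamma W)$, $B_j=B(\varepsilon_j)$ and $k_j=\#\{k:\Gamma x_k\le\varepsilon_jT\}$. Choose
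$$N_j=\lceil5N(\varepsilon_j)\rceil,\qquad\mathcal A^{(j)}=\mathcal A_{N_j},\qquad m_j=k_j+(J-j)+2+\lceil\ln_+(T/N_j)\rceil. \tag{8}$$

*Verifying the hypotheses of Lemma 3.* Take $u_j=4.5$. Property (P1) holds because $\rho(N_j)\le\varepsilon_jN_j$ and $0.01\le e^{-4.5}$. Lemma 2(c) gives $N(\varepsilon_j)\ge1$, so $5B_j\le b_j\le6B_j$. With Lemma 2(c), this proves (P2). Since $m_j$ is nonincreasing in $j$, Lemma 2(a) gives $c_{j+1}\le\frac652^{1/\gamma}c_j\le\theta c_j$.

It remains to bound $\sum_jc_j$. By Lemma 2(b), $B_J\le B(\rho(T)/T)=\rho(T)\le W$. Hence $B_j\le2^{-\gamma(J-j)}W$. By Lemma 2(a) and (2),
$$\sum_jk_jB_j=\sum_k\ \sum_{j:\,\varepsilon_jT\ge\Gamma x_k}B_j\le\frac{\sum_kB(x_k/T)}{1-2^{-\gamma}}\le\frac W{1-2^{-\gamma}}.$$
We also have $T/N_j\le2^{J-j}X/B_j$ and $\ln_+z\le\sqrt z$. Therefore
$$m_jB_j\le k_jB_j+(2(J-j)+3)B_j+\sqrt{XB_j}.$$
Summing over $j$ gives
$$\sum_jc_j\le C_1(W+\sqrt{XW})\le2C_1X/\sqrt\Gamma,$$
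where $C_1\ge1$ depends only on $\gamma$. The choice $\Gamma=4C_1^2$ gives (P3).

*The tail.* For $i\le j$ we have $k_i\ge k_j$, so $(T/N_i)e^{-m_i}\le e^{-k_j-(J-i)-2}$. Since $3e^{-2}/(1-e^{-1})<1$, Lemma 3 yields
$$\mathbb P(\bar R(T)>9w_jT)\le e^{-k_j-(J-j)},\qquad j=0,\dots,J. \tag{9}$$
Fix $k$. If $\varepsilon_0T<\Gamma x_k$, then $\bar R(T)<\Lambda\Gamma x_k$ surely. Otherwise, let $j$ be the largest integer with $\varepsilon_jT\ge\Gamma x_k$. Then $j\le J$, $k_j\ge k$ and $9w_jT<18\Lambda\Gamma x_k$. So (9) gives property 2.

*The expectation.* Since $\bar R(T)\le9w_0T$ surely, (9) gives
$$\mathbb E[\bar R(T)]\le9w_JT+\sum_{j=1}^J9w_{j-1}T\,e^{-(J-j)}\le9w_JT\Big(1+\frac2{1-2/e}\Big)\le162\,\Lambda\Gamma W.\qquad\square$$

**Proof of Theorem 4.**

*Part 1.* Put $z_j=\Delta_jn/\rho(n)$. The algorithm visits the groups with $z_j>1$ in increasing order of $j$. It plays each arm of such a group in turn, until that arm has produced
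$$s_j=\lceil\ln z_j/(4\Delta_j)\rceil$$
more zeros than ones. After all these arms have been abandoned, it plays arm $0$.

By the gambler's ruin formulas, an arm with mean $1/2-\Delta_j$ is played at most $s_j/(2\Delta_j)$ times in expectation. A visited arm with mean $1/2+\Delta_j$ is abandoned with probability at most
$$\Big(\frac{1-2\Delta_j}{1+2\Delta_j}\Big)^{s_j}\le e^{-4\Delta_js_j}\le\frac1{z_j}.$$
The expected total shortfall below $1/2$ is thus at most $S=\frac12\sum_{j:z_j>1}K_js_j$ in every environment. This bounds the regret under $\nu_0$.

Under $\nu_a$ with $a$ in group $j$, there is an additional loss of $\Delta_j$ in each period in which $a$ is not played. If $z_j\le1$, this totals at most $\rho(n)$. If $z_j>1$, the periods before $a$ is reached contribute at most $S$ in expectation, because the arms played then have shortfall at least $\Delta_j$. The periods after $a$ is abandoned contribute at most $\Delta_jn/z_j=\rho(n)$ in expectation. So the expected regret is at most $2S+\rho(n)$.

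By Lemma 2, $K_j\le2\Delta_jB(\Delta_j)$, and $B(\Delta_j)\le z_j^{-\gamma}\rho(n)$ when $z_j>1$. Hence
$$K_js_j\le z_j^{-\gamma}(1+\ln z_j)\rho(n).$$
The $z_j$ form a geometric progression with ratio $1/2$, so $S\le C\rho(n)$.

*Part 2.* For $j\ge2$, let $k_j=\#\{k:16x_k\le\Delta_jT\}$. Fix $j$ with $k_j\ge1$ and an arm $a$ in group $j$. Let $n_a$ be the number of plays of $a$, and put
$$n=\frac T2\wedge\frac{k_j}{44\Delta_j^2},\qquad E=\{n_a\le n\}.$$
Under $\nu_a$, the regret on $E$ is at least $\Delta_jT/2>x_{k_j}$. So $\mathbb P_{\nu_a}(E)\le e^{-k_j}$.

Draw the reward sequence of each arm in advance. The event $E$ is determined by the policy's randomization, the sequences of the other arms, and the first $\lfloor n\rfloor$ rewards of $a$. Only these last rewards have different laws under $\nu_0$ and $\nu_a$. For each of them, the likelihood ratio has second moment under $\nu_a$ equal to
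$$1+\frac{4\Delta_j^2}{1/4-\Delta_j^2}\le e^{22\Delta_j^2}.$$
By (4), $\mathbb P_{\nu_0}(E)\le e^{-k_j/4}<4/5$. Hence $\mathbb E_{\nu_0}[n_a]\ge n/5$.

If $n=T/2$, the expected regret under $\nu_0$ would be at least $\Delta_jT/10\ge1.6x_1>W$, a contradiction. So $n=k_j/(44\Delta_j^2)$.

All these bounds concern the same environment $\nu_0$, so we may add them over arms:
$$W\ge\sum_jK_j\Delta_j\frac{k_j}{220\Delta_j^2}\ge\frac1{220}\sum_jk_jB(\Delta_j).$$
For each $k$, the largest $j$ with $16x_k\le\Delta_jT$ satisfies $j\ge2$ and $\Delta_j<32x_k/T$. By Lemma 2(a),
$$\sum_jk_jB(\Delta_j)\ge\sum_kB(32x_k/T)\ge32^{-1/\gamma}\sum_kB(x_k/T).\qquad\square$$

**Proof of Corollary 1.** For each admissible $\varepsilon$, list the threshold $\varepsilon T$ exactly $\lfloor\varepsilon W/B(\varepsilon)\rfloor$ times, and sort the resulting list. The sum in (2) is at most $\sum_\varepsilon\varepsilon W\le W$. Apply Theorem 3 at the last occurrence of each threshold. $\square$

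**Proof of Corollary 2.** Here $B(\varepsilon)=D/\varepsilon$. For the upper bound, take $W=\sqrt{DT(1+\ln T)}$, $x_k=kW$ and $M=T$. Then (2) holds and Theorem 3 applies. For $k>T$ the requirement is trivial.

For the lower bound, the requirement gives $\mathbb E[R(T)]\le s\sum_{k\ge0}e^{-k}\le2s$. We may assume $s\le T^{3/4}$. Apply Theorem 4 with $W=2s$, $x_k=2sk$ and $M=\lfloor T/(128s)\rfloor$. This gives $DT\ln(T/(128s))\le Cs^2$, and the logarithm is $\Omega(\ln T)$. $\square$

**Proof of Theorem 5.** Let $p=\alpha/(1-\alpha)$, so that $B(z\rho(T)/T)=z^{-p}\rho(T)$.

*(a) implies (b).* Define
$$\tilde g(k)=\min_{l\le k}g(l)2^{\alpha(k-l)/2}.$$
Then $\tilde g$ is nondecreasing, $1\le\tilde g\le g$, and $\tilde g(k+1)\le2^{\alpha/2}\tilde g(k)$. Moreover,
$$\sum_k\tilde g(k)^{-p}\le\sum_lg(l)^{-p}\sum_{i\ge0}2^{-p\alpha i/2}<\infty.$$
Let $Q=1\vee\sum_k\tilde g(k)^{-p}$.

For a known horizon $n$, apply Theorem 3 with $W=Q\rho(n)$ and $x_k=W\tilde g(k)$, taking $M$ so large that $x_M\ge n$. The resulting policy has $\mathbb E[\bar R(n)]\le CQ\rho(n)$ and
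$$\mathbb P\big(\bar R(n)>CQ\rho(n)\tilde g(k)\big)\le e^{-k}\qquad\text{for all }k\ge1.$$
These bounds hold after any history, because the hypotheses of Theorem 3 do.

Run these policies in epochs of lengths $1,2,4,\dots$. Suppose that period $T$ lies in the epoch of length $2^I\le T$. Then $\bar R(T)$ is at most the sum of the running maxima of epochs $0,\dots,I$. Summing their expectations gives $\mathbb E[\bar R(T)]\le C'\rho(T)$.

For the tail, use level $k+1+i$ in epoch $I-i$. The exceptional probabilities sum to at most $e^{-k}$. Outside the exceptional events,
$$\bar R(T)\le CQ\rho(T)\sum_{i\ge0}2^{-\alpha i}\,2^{\alpha(i+1)/2}\,g(k)\le C'\rho(T)g(k).$$

*(b) implies (a).* Take $\mathcal P_\rho$ with $\rho(n)=n^\alpha$ and $\kappa=1$. By Theorem 4 and Lemma 1, it has a learner whose rate is a constant multiple of $n^\alpha$. Suppose that the bounds in (b) hold, even with a different policy for each $T$.

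Then there is a constant $A$ such that, for each fixed $M$ and all large $T$, part 2 of Theorem 4 applies with $W=AT^\alpha$ and $x_k=AT^\alpha g(k)$. It gives
$$\sum_{k\le M}(Ag(k))^{-p}\le CA.$$
The right side does not depend on $M$, so the series converges. $\square$

**Proof of Theorem 6.** Set $\theta=4$. If $\varepsilon_0T<20W$, any policy works. Otherwise, let $J$ be the largest integer with $\varepsilon_JT\ge20W$. Then $2^{J+1}\le T$, so $J+1\le2\ln T$. Choose
$$k_j=\frac{W\varepsilon_j}{D\ln T},\qquad u_j=4k_j+12\ln T,\qquad m_j=1,\qquad N_j=\Big\lceil\frac{D(q+\ln T+u_j)}{\varepsilon_j^2}\Big\rceil .$$
Let $\mathcal A^{(j)}$ be the given algorithm with $\delta=e^{-u_j}$.

The number $c_j=b_j$ lies between $D(q+\ln T+u_j)/\varepsilon_j$ and twice that value. This gives (P2). Since $u_j$ is nonincreasing, it also gives $c_{j+1}\le4c_j$. Moreover,
$$\sum_jc_j\le\frac{52D(q+\ln T)}{\varepsilon_J}+\frac{8W(J+1)}{\ln T}\le2.6W+16W\le\varepsilon_JT,$$
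so (P3) holds. In particular $N_j\le T$, and (P1) follows from the hypothesis. By Lemma 3,
$$\mathbb P(\bar R(T)>9w_jT)\le3(J+1)T^{-2}e^{-k_j}\le e^{-k_j}.$$

Given $\delta$, put $x=(20W)\vee\big(DT\ln T\ln(1/\delta)/W\big)$. If $\varepsilon_0T<x$, then $\bar R(T)<\Lambda x$ surely. Otherwise, let $j$ be the largest integer with $\varepsilon_jT\ge x$. Then $j\le J$, $k_j\ge\ln(1/\delta)$ and $9w_jT<18\Lambda x$, which proves the theorem. $\square$
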